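# Minimum cost globally rigid subgraphs with metric costs: ratio 4/3 in the plane and randomized ratio 1 + O(1/d) in dimension d

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph is globally rigid in $\mathbb R^d$ if its edge lengths determine each of its generic $d$-dimensional realizations up to congruence. Given a complete graph on $n\ge d+2$ vertices with metric edge costs, we look for a cheapest globally rigid spanning subgraph. Jordán and Mihálykó approximated this problem within a factor of 2 in the plane, and within a factor linear in $d$ in higher dimensions.

We give a deterministic $4/3$-approximation algorithm in the plane. For every $d\ge2$ we give a randomized algorithm whose ratio is at most $1+4/(d+2)$, and at most $1+2/(d+1)$ when $n\ge(d+1)(d+2)$. We also show that achieving the ratio $1+\varepsilon/d$ is NP-hard, for an absolute constant $\varepsilon>0$.

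## 1 Introduction

A *realization* $(G,p)$ of a graph $G=(V,E)$ in $\mathbb R^d$ places each vertex $v$ at a point $p(v)$. Two realizations are *equivalent* if each edge has the same length in both, and *congruent* if the same is true of every pair of vertices. A realization is *globally rigid* if all realizations equivalent to it are congruent to it. It is *generic* if its coordinates are algebraically independent over $\mathbb Q$.

By the work of Connelly [4] and of Gortler, Healy and Thurston [9], either all generic realizations of $G$ in $\mathbb R^d$ are globally rigid or none is. In the first case $G$ is *globally rigid in $\mathbb R^d$*.

### 1.1 The minimum cost globally rigid subgraph problem

Let $K$ be the complete graph on a set $V$ of $n\ge d+2$ vertices, and let $c$ be a non-negative cost function on its edges that satisfies the triangle inequality. The *metric MCGRSS problem* asks for a cheapest spanning subgraph of $K$ that is globally rigid in $\mathbb R^d$. The *metric MCRRSS problem* asks for redundant rigidity instead (see Section 2). We prove the following.

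* In $\mathbb R^2$, both problems have a deterministic polynomial time $4/3$-approximation algorithm (Theorem 4.5).
* For $d\ge2$, both have a randomized polynomial time algorithm with ratio $1+4/(d+2)$. The ratio is $1+2/(d+1)$ if $n\ge(d+1)(d+2)$ (Theorem 5.5).
* There is an $\varepsilon>0$ such that, for every $d\ge2$, approximating the metric MCGRSS problem within $1+\varepsilon/d$ is NP-hard (Theorem 6.1).

So, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best ratio achievable in randomized polynomial time for the metric MCGRSS problem is $1+\Theta(1/d)$.

### 1.2 Previous work

On the line, global rigidity means 2-connectivity, and Frederickson and JáJá [7] obtained the ratio $3/2$ for metric costs. The problem for $d\ge2$ was introduced by Jordán and Mihálykó [12]. To our knowledge their ratios for metric costs have not been improved since.

| Setting | Ratio in [12] | Ratio here |
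|---|---|---|
| $d=2$ | $2$ | $4/3$ |
| $d=2$, planar Euclidean costs | $1.61$ | $4/3$ |
| $d=3$, large $n$ | $4+o(1)$ | $3/2$, randomized |
| $d\ge4$, large $n$ | $d(d+1)/(d-1)$ | $(d+3)/(d+1)$, randomized |

For arbitrary costs in the plane, Jordán and Villányi [13] gave a 5-approximation. Király and Mihálykó [14] showed how to make a rigid graph globally rigid in the plane with the fewest new edges. The blocking sets of Section 3 are rooted versions of the obstacles used in their work.

The planar algorithm of [12] adds a tree on selected vertices to a cheapest rigid subgraph. Ours starts from the same subgraph, but it pays for a matching instead of a tree, and it also deletes and reroutes edges. The use of parity and shortcuts comes from Christofides [3] and from [7]. The bound on the matching follows Wolsey [17].

In higher dimensions we do add a tree. Planar results on such augmentations appear in [12, 14]. Their proofs use the combinatorial characterization of global rigidity in the plane, which we replace by an identity for equilibrium stresses.

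### 1.3 Motivation and applications

In sensor network localization an edge is a measured distance, and global rigidity says that the measurements determine the shape of the network. Our problem is to choose the measurements cheaply. The costs are metric when, for instance, they are proportional to distances. Further applications are discussed in [12].

## 2 Rigid and globally rigid graphs

Graphs are simple, and adding an edge that is already present changes nothing. We write $K(X)$ for the set of all pairs in $X$, and $N(X)$ for the set of vertices outside $X$ with a neighbour in $X$. Components are identified with their vertex sets.

The $d$-dimensional *rigidity matroid* on $K(V)$ is the row matroid of the Jacobian of the squared edge lengths at a generic realization. Rank, independence, circuits and the word *spans* refer to this matroid. A graph is *rigid* if it spans every pair of its vertices. For a graph on $m\ge d$ vertices this means that its rank is $dm-\binom{d+1}2$. A graph on at least $d+2$ vertices is *redundantly rigid* if it is rigid and remains so after deleting any one edge.

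We use three standard facts:

* $K_{d+2}$ is a circuit.
* A rigid graph on more than $d$ vertices has minimum degree at least $d$.
* Adding or deleting a vertex of degree $d$ preserves rigidity.

**Theorem 2.1.** [10, 11] A globally rigid graph in $\mathbb R^d$ on at least $d+2$ vertices is $(d+1)$-connected and redundantly rigid. For $d=2$ the converse holds.

Throughout, $G^*$ is a cheapest *redundantly rigid* spanning subgraph of $K$, and $\mathrm{OPT}=c(G^*)$. By Theorem 2.1, a globally rigid spanning subgraph of cost at most $\rho\,\mathrm{OPT}$ is a $\rho$-approximate solution of both problems.

**Lemma 2.2.** Let $d\ge2$ and $k\in\{d+1,d+2\}$. A redundantly rigid graph in $\mathbb R^d$ with minimum degree at least $k$ is $k$-edge-connected. In particular, $G^*$ is $(d+1)$-edge-connected.

*Proof.* If one side of a cut has $a\le k$ vertices, the cut has at least $a(k+1-a)\ge k$ edges. Otherwise, deleting the cut lowers the rank by at least $\binom{d+1}2$. Deleting a single edge does not lower it, so the cut has at least $\binom{d+1}2+1\ge d+2$ edges. ∎

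From here to the end of Section 4 we take $d=2$. A *Laman graph* is an independent rigid graph on at least two vertices. In a Laman graph, a set $U$ with $|U|\ge2$ induces at most $2|U|-3$ edges, and $U$ is *tight* if equality holds. The rigid subgraphs with at least two vertices are exactly those induced by tight sets.

A *separating pair* is a pair of vertices whose deletion disconnects the graph. Two separating pairs *cross* if one separates the two vertices of the other.

**Lemma 2.3.**

(a) A rigid graph on at least three vertices is 2-connected and has no crossing separating pairs.

(b) The union of two rigid graphs with at least two common vertices is rigid. If both are subgraphs of a Laman graph, their intersection is rigid too.

(c) Any two vertices $u,v$ of a Laman graph $G$ lie in a unique minimal Laman subgraph $L_G(uv)$. If $uv\notin E(G)$, then $L_G(uv)+uv$ is the unique circuit of $G+uv$.

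(d) Every circuit is redundantly rigid.

(e) Let $s,t$ be distinct vertices of a rigid graph $G$, and let $B\subseteq V(G)-\{s,t\}$ satisfy $N(B)\subseteq\{s,t\}$. Then $G-B+st$ is rigid.

*Proof.* For (a)–(d) see [11] and [12, Lemmas 4.1, 4.5, 4.11]. For (e), the graph $G-B+st$ together with the $2|B|$ edges from $B$ to $\{s,t\}$ spans $G$. So its rank is at least $2|V(G)-B|-3$. ∎

### 2.1 Algorithms

In the plane, ranks, circuits and maximal redundantly rigid subgraphs can be computed in deterministic polynomial time [2]. In arbitrary dimension, ranks can be computed and global rigidity can be tested in randomized polynomial time [9, Section 5]. Given the ranks, the matroid greedy algorithm finds a cheapest rigid spanning subgraph.

## 3 Structural properties of minimally rigid graphs

In this section $G$ is a Laman graph on $V$ with a fixed *root edge* $r_1r_2$. We construct the vertex set on which the algorithm will compute a matching.

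### 3.1 Blocking sets

A non-empty set $B\subseteq V-\{r_1,r_2\}$ that induces a connected subgraph is *blocking* if $V-B$ is tight (*type 1*) or $|N(B)|=2$ (*type 2*). A set may be of both types. Note that $V-B$ is tight if and only if exactly $2|B|$ edges are incident with $B$.

**Lemma 3.1.** If $U$ is tight and contains $r_1,r_2$, then every component of $G-U$ is blocking of type 1.

*Proof.* Each component $B$ is incident with at least $2|B|$ edges. These numbers add up to $2|V-U|$, so equality holds for each component. ∎

**Lemma 3.2.** Let $B$ be blocking of type 2. If a blocking set $B'$ meets $N(B)$, then $B\subseteq B'$.

*Proof.* Let $N(B)=\{s,t\}$ with $s\in B'$, and suppose $B\not\subseteq B'$.

If $B'$ is of type 1, then $G-B'$ is 2-connected. So $G-B'-t$ is connected. It contains a vertex of $B$ and one of $r_1,r_2$, but no vertex of $N(B)$, which is impossible.

Suppose $B'$ is of type 2. Since $B+s$ is connected, we can write $N(B')=\{s',t'\}$ with $s'\in B$. Then $N(B\cup B')\subseteq\{t,t'\}$. As $G$ is 2-connected and $B\cup B'$ avoids $r_1,r_2$, the vertices $t,t'$ are distinct and lie outside $B\cup B'$. Hence $\{s,t\}$ separates $s'$ from $t'$, and $\{s',t'\}$ separates $s$ from $t$. This contradicts Lemma 2.3(a). ∎

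**Lemma 3.3.**

(i) Each vertex $y\notin\{r_1,r_2\}$ lies in a unique minimal blocking set $B(y)$.

(ii) No edge joins two disjoint blocking sets.

*Proof.* (i) By Lemma 3.1, the component of $G-\{r_1,r_2\}$ containing $y$ is blocking. Let $B,B'$ be blocking sets containing $y$. If $B$ is of type 2, then either $B'\subseteq B$, or $B'$ meets $N(B)$ and $B\subseteq B'$. If both are of type 1, the union of their complements is tight. Then the component of $G[B\cap B']$ containing $y$ is blocking.

(ii) If one of the sets is of type 2, apply Lemma 3.2. Otherwise $(G-B)\cup(G-B')$ is a rigid spanning subgraph of $G$, so it contains every edge of $G$. ∎

In particular, $y'\in B(y)$ implies $B(y')\subseteq B(y)$.

The sets $B(y)$ can be found in polynomial time. There are $O(n^2)$ candidates of type 2. The smallest candidate of type 1 is a component of $G-U$, where $U$ is the largest tight set containing $r_1,r_2$ and avoiding $y$. A non-root vertex $u$ lies in $U$ if and only if both $L_G(r_1u)$ and $L_G(r_2u)$ avoid $y$.

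**Lemma 3.4.** Suppose that $B(k)\cap B(w)=\emptyset$ and $b\in B(k)$. Let $vk$ be an edge of $G$ with $v\notin B(k)$. Then $w\notin N(B(k))$, and $vk$ is an edge of $L_G(bw)$.

*Proof.* The first assertion is Lemma 3.3(ii). It follows that $P=L_G(bw)$ is 2-connected. Put $U=V-B(k)$.

We claim that $G[U]\cup P$ is rigid. If $B(k)$ is of type 1, this holds because $w$ and its neighbours in $P$ lie in $U$. If $N(B(k))=\{s,t\}$, then $P$ contains $s$ and $t$, so it spans $st$. The claim then follows from Lemma 2.3(b),(e).

Thus $G[U]\cup P$ is the subgraph induced by the tight set $U\cup V(P)$. If $k\notin V(P)$, Lemma 3.1 gives a blocking set containing $k$ inside $B(k)-b$, contrary to minimality. So $vk$ is induced by $U\cup V(P)$. It is not in $G[U]$, so it is in $P$. ∎

### 3.2 The parity set

Call $Z\subseteq V$ *closed* if $r_1,r_2\in Z$ and $B(y)\cap Z=\emptyset$ for every $y\notin Z$.

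**Lemma 3.5.** One can find in polynomial time a set $T\subseteq V$ of even size with the following property. For every perfect matching $M\subseteq K(T)$ of $T$ and every closed set $Z\ne V$, there are edges $vk\in E(G)$ and $bw\in M$ such that

$$v\in Z,\qquad k\notin Z,\qquad b\in B(k),$$

and either $w\in Z$ or $B(w)\cap B(k)=\emptyset$.

*Proof.* Put $Y_0=\{r_1,r_2\}$ and $B_0=V$. For $i=1,2,\dots$, as long as $Y_{i-1}\ne V$, let $j<i$ be the largest index with $B_j\not\subseteq Y_{i-1}$. Choose an edge $v_ik_i$ of $G$ with $v_i\in Y_{i-1}$ and $k_i\in B_j-Y_{i-1}$, and set

$$B_i=B(k_i),\qquad Y_i=Y_{i-1}\cup\{y: k_i\in B(y)\}.$$

The edge exists because $B_j$ is connected and meets $Y_{i-1}$, in $k_j$ or in $r_1$. Since $k_i\in Y_i$, the process ends with some $Y_m=V$. We need two properties.

(1) *$B_i\cap Y_{i-1}=\emptyset$ for $i\ge1$.* Suppose $y$ lies in both sets. Then $k_h\in B(y)\subseteq B(k_i)$ for some $h<i$. This gives $k_i\in Y_h$, a contradiction.

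(2) *If $h<i$, then $B_i\subseteq B_h$ or $B_i\cap B_h=\emptyset$.* If $B_h\subseteq Y_{i-1}$, this follows from (1). Otherwise $h\le j$, where $j$ is the index used in step $i$. Since $B_i\subseteq B_j$, the assertion follows by induction on $i$.

By (1), $B_i$ contains $k_i$ but none of $r_1,k_1,\dots,k_{i-1}$. Deciding membership in the order $k_m,\dots,k_1,r_1$, we can therefore choose $T\subseteq\{r_1,k_1,\dots,k_m\}$ so that $|T\cap B_i|$ is odd for all $i\ge1$ and $|T|$ is even.

Now let $M$ and $Z$ be given. Since $Z$ is closed, $k_1,\dots,k_h\in Z$ implies $Y_h\subseteq Z$. So there is a smallest $i$ with $k_i\notin Z$, and $v_i\in Y_{i-1}\subseteq Z$. By parity, some edge $bw\in M$ has $b\in B_i$ and $w\notin B_i$. If $w\notin Z$, then $w=k_h$ with $h>i$, and $B_h\cap B_i=\emptyset$ by (2). Take $vk=v_ik_i$. ∎

## 4 Minimum cost globally rigid spanning subgraphs

Two vertices of a graph are *inseparable* if no set of at most two other vertices separates them. Let $H$ be a rigid graph on $V$. A set $Z$ with $|Z|\ge4$ is a *core* of $H$ if it lies in a redundantly rigid subgraph of $H$ and its vertices are pairwise inseparable in $H$.

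This property can be tested in polynomial time. If $V$ is a core, then $H$ is globally rigid by Theorem 2.1. The algorithm modifies $H$ so that a core grows until it is all of $V$.

### 4.1 Enlarging a core

**Lemma 4.1.** Let $s,t$ be distinct vertices of a redundantly rigid graph $D$. Let $B\subseteq V(D)-\{s,t\}$, possibly empty, satisfy $N_D(B)\subseteq\{s,t\}$. If $C$ is a circuit with $s,t\in V(C)$, then $(D-B-st)\cup C$ is redundantly rigid.

*Proof.* For every edge $e$, both $C-e$ and $D-e-B+st$ are rigid by Lemma 2.3(d),(e). So their union is rigid. As $C-e$ spans $st$, the graph $((D-B-st)\cup C)-e$ spans this union. ∎

The next lemma adds any vertex $b$ to a core for the price of any edge $vb$ joining it to the core, even if that edge is already present.

**Lemma 4.2.** Let $H$ be a rigid graph on $V$, let $D$ be a redundantly rigid subgraph of $H$, and let $Z\subseteq V(D)$ with $|Z|\ge4$. Let $v\in Z$ and $b\in V-Z$, and suppose that the vertices of $Z$ are pairwise inseparable in $H+vb$. Then at least one of the following holds:

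(i) $Z+b$ is a core of $H'=H+vb$;

(ii) $v$ has a neighbour $x\ne b$ in $H$ such that $Z+b+x$ is a core of $H'=H-xv+xb$.

In both cases $c(H')\le c(H)+c(vb)$.

*Proof.* The cost bound is the triangle inequality. For $s\ne v$, the set $Z-\{v,s\}$ lies in a single component of $H-\{v,s\}$. Denote this component by $N_s$.

We first show that (ii) holds for an edge $xv\in E(D)$ with $x\neq b$, provided that $H'=H-xv+xb$ satisfies these conditions:

(a) some circuit of $H'$ contains the vertices $x,v,b$;

(b) $x,v$ are inseparable in $H'$, and $b,v$ are inseparable in $H+xb$;

(c) for each $s\ne v$, at least one of $b,x$ lies in $N_s$.

The graph $H'$ is rigid, since $H-xv$ is. By (a) and Lemma 4.1 with $B=\emptyset$, it has a redundantly rigid subgraph containing $V(D)+b$.

Let $X$ be a pair of vertices. If $v\in X$, then (c) and the edge $xb$ show that $(Z+b+x)-X$ lies in one component of $H'-X$. If $v\notin X$, then by (b) adding $xv$ and then $vb$ does not change the components of $H'-X$. After these additions $Z-X$ lies in one component, and $x,b$ are adjacent to $v$. So $Z+b+x$ is a core.

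**Case 1: $b\notin N_t$ for some $t\notin\{v,b\}$.** Choose such a $t$ with $N_t$ minimal, and let $A$ be the component of $H-\{v,t\}$ containing $b$. The graph $D-t$ has a path from $v$ to $Z-\{v,t\}$. Let $x\in N_t$ be its second vertex.

Take a spanning Laman subgraph $F$ of $H-xv$. The graph $L_F(xb)$ is 2-connected and meets both $A$ and $N_t$, so it contains $v$. This gives (a).

For (b), note that $H$ has a path from $b$ to $v$ inside $A+v$. Also, since $H-xv-t$ is connected, $H-xv$ has a path from $x$ to $v$ inside $N_t+v$. So a set separating $x$ from $v$ in $H'$ meets both $A$ and $N_t$. A set separating $b$ from $v$ in $H+xb$ meets $A$ and contains $x\in N_t$. In either case, such a set of size at most two would be a separating pair of the rigid graph $H-xv$ crossing $\{v,t\}$. This proves (b).

For (c), if $s\notin N_t$ then $x\in N_t\subseteq N_s$. Suppose that $s\in N_t$ and $b\notin N_s$. The set $V-N_t-v$ is connected in $H-\{v,s\}$ and contains $b$, so it is disjoint from $N_s$. Hence $N_s\subseteq N_t-s$, contrary to the choice of $t$.

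**Case 2: $b\in N_t$ for all $t\notin\{v,b\}$.** Now the vertices of $Z+b$ are pairwise inseparable in $H+vb$. If $b\in V(D)$, then (i) holds. So assume $b\notin V(D)$.

Choose an edge set $I$ that extends a spanning Laman subgraph $F_D$ of $D$ to a spanning Laman subgraph $F=F_D+I$ of $H$. The same $I$ works for every choice of $F_D$. Call $y\in V(D)$ a *hinge* if some rigid subgraph of $(V,I)$ contains both $y$ and $b$.

There are at most two hinges. Otherwise $I$ spans three edges from $b$ to $V(D)$. These edges are independent, so they extend to a basis of the span of $I$. Replacing $I$ by this basis keeps $F$ independent. But $F_D$ together with the three edges is dependent.

If $y\in V(D)$ is not a hinge, then $yb\notin E(F)$ and $L_F(yb)$ contains an edge of $F_D$. So if $v$ is not a hinge, the union of $D$ and the circuit $L_F(vb)+vb$ is redundantly rigid, and (i) holds.

Suppose that $v$ is a hinge. It has at least three neighbours in $D$, so one of them, $x$, is not a hinge. Choose $F_D\subseteq D-xv$. The graph $Q=L_F(vb)$ has all its edges in $I$, and by Lemma 2.3(b) it meets $V(D)$ only in $v$. The graph $F_D\cup L_F(xb)$ is Laman and contains $v$ and $b$, so it contains $Q$. Hence $Q\subseteq L_F(xb)$, which gives (a).

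There are two internally disjoint $x$–$v$ paths in $D-xv$, and a third in $Q+xb$. Further, $Q$ is either the edge $vb$ or 2-connected, and it avoids the middle vertex of the path $b,x,v$. This gives (b).

Finally, $b\in N_s$ for $s\notin\{v,b\}$, and $x\in N_b$ because $D-v$ is connected and avoids $b$. This gives (c). ∎

Two graphs on $V$ *agree outside $Z$* if every edge that belongs to exactly one of them has both ends in $Z$. In Lemma 4.2, $H$ and $H'$ agree outside the new core.

**Lemma 4.3.** Let $Z$ be a core of $H$, and suppose that $H$ agrees outside $Z$ with a Laman graph $G$.

(i) Some redundantly rigid subgraph $D$ of $H$ contains $Z$ and has $V(D)$ tight in $G$.

(ii) If $Z$ is a maximal core and contains the ends of the root edge of $G$, then $Z$ is closed.

*Proof.* (i) Choose a redundantly rigid subgraph $D$ containing $Z$ with $U=V(D)$ maximal. Let $u,u'\in U$ be non-adjacent in $G$, and put $C=L_G(uu')+uu'$. The edges of $C$ outside $K(U)$ belong to $H$. Add them to $D$, obtaining $D'$.

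For every edge $e$, the graph $D'-e$ spans $K(U)$. So it also spans the rigid graph $C-e$, and it is rigid. By maximality, $V(C)\subseteq U$. Thus $G[U]$ spans $K(U)$, and $U$ is tight.

(ii) Let $y\notin Z$. We find a blocking set that contains $y$ and avoids $Z$. If $y\notin U$, use Lemma 3.1. If $y\in U$, then by the maximality of $Z$ some pair $X$ separates $y$ from a vertex of $Z$ in $H$. The component $A$ of $H-X$ containing $y$ avoids $Z$. So $A$ is incident with the same edges in $G$ as in $H$, and it is blocking of type 2. ∎

### 4.2 The algorithm

**Algorithm MatchGlobRig2**

(i) Compute a cheapest spanning Laman subgraph of $K$, and add to it a cheapest remaining edge. Call the result $H$, and let $D$ be its circuit.

(ii) Choose a vertex $a$ of $D$ that lies in no separating pair of $D$, and two edges $g$ and $r_1r_2$ of $D$ at $a$. Put $Z=N_D(a)+a$ and $G=H-g$.

(iii) Compute the set $T$ of Lemma 3.5 for $G$ with root edge $r_1r_2$, and a cheapest perfect matching $M$ of $T$.

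(iv) Extend $Z$ to a maximal core of $H$. If $Z=V$, output $H$. Otherwise replace $(H,Z)$ by the pair $(H',Z')$ of Lemma 4.4 below, and repeat this step.

The vertex $a$ exists. If $D$ has separating pairs, take any vertex of an inclusion-minimal component cut off by such a pair [12, Lemmas 4.10, 4.11]. A pair separating two vertices of $N_D(a)+a$ in $D$ would have to contain $a$. So the initial set $Z$ is a core. It contains $r_1,r_2$, and $H$ agrees outside $Z$ with the Laman graph $G$.

**Lemma 4.4.** Let $Z\ne V$ be a maximal core of $H$ containing $r_1,r_2$, and suppose that $H$ agrees with $G$ outside $Z$. Then we can find in polynomial time an edge $bw\in M$ with $b\notin Z$, and a graph $H'$ with a core $Z'\supseteq Z+b+w$, such that $H'$ agrees with $G$ outside $Z'$ and

$$c(H')\le c(H)+c(bw).$$

*Proof.* By Lemma 4.3, $Z$ is closed. Take $vk$ and $bw$ from Lemma 3.5. The set $B(k)$ avoids $Z$, so $b\notin Z$. If $w\in Z$, apply Lemma 4.2 to the pair $w,b$, and we are done.

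Suppose $w\notin Z$, so that $B(w)\cap B(k)=\emptyset$. Put

$$G_1=G+bw-vk,\qquad H_1=H+bw-vk.$$

By Lemma 3.4, $vk$ lies in the circuit of $G+bw$. Hence $G_1$ is Laman, and $L_{G_1}(vk)$ contains $b$ and $w$. Since $k\notin Z$, the edge $vk$ belongs to $H$. The graphs $H_1$ and $G_1$ agree outside $Z$.

*Step 1: $Z$ lies in a redundantly rigid subgraph of $H_1$.* Let $D$ be such a subgraph of $H$. We may assume $vk\in E(D)$, so that $H-vk$ is rigid. Then more than $2|B(k)|$ edges of $H$, and hence of $G$, are incident with $B(k)$. So $B(k)$ is not of type 1, and its neighbour set in both $G$ and $H$ is a pair $\{v,t\}$. As $D$ is 2-connected, $t\in V(D)$.

Let $F$ be a spanning Laman subgraph of $H-vk$. Since $w\notin B(k)\cup\{v,t\}$, the graph $L_F(bw)$ is 2-connected and contains $v$ and $t$. Apply Lemma 4.1 to $D$, the set $B(k)\cap V(D)$ and the circuit $L_F(bw)+bw$. The result is a redundantly rigid subgraph of $H_1$ containing $Z$.

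*Step 2: adding $k$.* By Step 1, $H_1$ spans $K(Z)$. So it spans $G_1$ and is rigid. The vertices of $Z$ are pairwise inseparable in $H_1+vk=H+bw$. Apply Lemma 4.2 to $H_1$ and the pair $v,k$. We obtain a graph $H'$ with a core $Z_1\supseteq Z+k$, such that $H'$ agrees with $G_1$ outside $Z_1$ and

$$c(H')\le c(H_1)+c(vk)=c(H)+c(bw).$$

The edge $bw$ is still present in $H'$.

*Step 3: $Z'=Z_1+b+w$ is a core of $H'$.* Lemma 4.3(i), applied with $G_1$, gives a redundantly rigid subgraph of $H'$ whose vertex set contains $Z_1$ and is tight in $G_1$. This set contains all vertices of $L_{G_1}(vk)$, so it contains $Z'$.

Suppose that a pair $X$ separates two vertices of $Z'$ in $H'$. Then some component $A$ of $H'-X$ avoids $Z_1$ and contains $b$ or $w$. As $bw$ is an edge, both $b$ and $w$ lie in $A\cup X$. Every edge of $G$ incident with $A$ belongs to $H'$. Hence $A$ is a union of components of $G-X$, and each of them is blocking with neighbour set $X$.

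The connected set $B(k)$ contains $k\notin A$ and $b\in A\cup X$, so it meets $X$. By Lemma 3.2, $A\subseteq B(k)$. Hence $w\notin A$, and so $w\in X$. Lemma 3.2 now gives $A\subseteq B(w)$, contradicting $B(w)\cap B(k)=\emptyset$.

Thus $Z'$ is a core. It contains $v,k,b,w$, so $H'$ agrees with $G$ outside $Z'$. Each application of Lemma 4.2 can be carried out by testing at most $n$ candidate graphs. ∎

**Theorem 4.5.** Algorithm MatchGlobRig2 is a deterministic polynomial time $4/3$-approximation algorithm for the metric MCGRSS and MCRRSS problems in $\mathbb R^2$.

*Proof.* The core grows in each round, so the algorithm stops after at most $n$ rounds with a globally rigid graph. Once an edge of $M$ has been paid for, both its ends lie in the core, and it is not used again. Hence the output costs at most $c(H_0)+c(M)$, where $H_0$ is the graph of step (i).

Write $H_0=G_0+f$, where $G_0$ is the cheapest Laman graph. Since $G^*$ has at least $2n-2$ edges, it has an edge $e\notin E(G_0)$. We have $c(f)\le c(e)$. Also $c(G_0)\le c(G^*-e)$, because $G^*-e$ is rigid. So $c(H_0)\le\mathrm{OPT}$.

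A *$T$-join* is an edge set whose vertices of odd degree are exactly those of $T$. By Edmonds and Johnson [6], some $T$-join costs at most $\sum_e c(e)z_e$ whenever $z\ge0$ gives weight at least 1 to every cut that splits $T$ into two odd parts. By Lemma 2.2 we may take $z=1/3$ on $G^*$ and $z=0$ elsewhere. A $T$-join contains edge-disjoint paths pairing up $T$, so the triangle inequality gives $c(M)\le\mathrm{OPT}/3$. ∎

## 5 Higher dimensions

Now let $d\ge2$ be arbitrary. A *stress* of $(G,p)$ is a vector $\omega\in\mathbb R^{E(G)}$ with $\sum_v\omega_{uv}(p(u)-p(v))=0$ for every vertex $u$. We extend stresses by zero to all pairs. We need two known results.

* **Connelly** [4]. If $(G,p)$ is generic and $(G,q)$ is equivalent to it in $\mathbb R^d$, then every stress of $(G,p)$ is a stress of $(G,q)$.
* **Tanigawa** [16, Lemma 4.1]. Let $a$ have degree at least $d+1$ in $H$. If $H-a$ is rigid and $H-a+K(N_H(a))$ is globally rigid in $\mathbb R^d$, then $H$ is globally rigid in $\mathbb R^d$.

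### 5.1 Augmenting by a tree

**Lemma 5.1.** Let $G$ be rigid in $\mathbb R^d$ and let $p$ be generic. Let $Z$ be a set of $d$ vertices, and let $x,y\notin Z$ be distinct vertices. Suppose that $(G,q)$ and $(G,r)$ are equivalent to $(G,p)$, and that

(i) $q=p$ on $Z+x$, and $\|q(x)-q(y)\|=\|p(x)-p(y)\|$;

(ii) $r=p$ on $Z+y$, and $r(x)\ne p(x)$.

Then $q(y)=p(y)$.

*Proof.* Suppose not. Choose a coordinate $f$ of $q-p$ with $f(y)\ne0$, and a coordinate $g$ of $r-p$ with $g(x)\ne0$. For $\omega\in\mathbb R^{K(V)}$ put

$$\Phi(\omega)=\sum_{uv}\omega_{uv}\,(f(u)-f(v))\,(g(u)-g(v)).$$

This equals $\sum_u g(u)\sum_v\omega_{uv}(f(u)-f(v))$. So $\Phi(\omega)=0$ if $\omega$ is a stress at both $p$ and $q$. By symmetry, the same holds if $\omega$ is a stress at both $p$ and $r$.

Let $Y=Z+x+y$. Each $e\in K(Y)$ has the same length in $p$ as in at least one of $q,r$. By Connelly's theorem, $\Phi$ vanishes on all stresses of $(G+e,p)$.

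Since $G$ is rigid, for each $e\in K(Y)-E(G)$ there is a stress of $(G+e,p)$ with value 1 on $e$. These stresses, together with those of $(G,p)$, generate all stresses of $(G+K(Y),p)$. So $\Phi$ vanishes on every such stress.

The $d+2$ generic points $p(Y)$ satisfy an affine dependency $\sum\lambda_u=0$, $\sum\lambda_up(u)=0$ in which every $\lambda_u$ is non-zero. Then $\omega_{uv}=\lambda_u\lambda_v$ defines a stress on $K(Y)$. As $f$ vanishes on $Z+x$ and $g$ vanishes on $Z+y$, only the pair $xy$ contributes to $\Phi(\omega)$. Therefore

$$\Phi(\omega)=-\lambda_x\lambda_y\,f(y)\,g(x)\ne0,$$

a contradiction. ∎

**Theorem 5.2.** Let $G$ be rigid in $\mathbb R^d$ on at least $d+2$ vertices, let $a$ be a vertex of degree $d$, and put $Z=N_G(a)$. Let $X\subseteq V-Z$ be inclusion-minimal such that $G+K(Z\cup X)$ is globally rigid. Then $G+F$ is globally rigid for every tree $F$ with vertex set $X$.

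*Proof.* The degree of $a$ in $G+K(Z\cup X)$ is at least $d+1$. So $a\in X$ and $|X|\ge2$.

Fix a generic $p$, and let $x\in X$. By minimality, $G+K((Z\cup X)-x)$ has a realization $r_x$ that is equivalent but not congruent to $p$. After applying an isometry, $r_x=p$ on $(Z\cup X)-x$. Since $G+K(Z\cup X)$ is globally rigid, $r_x(x)\ne p(x)$.

Put $H=G+F$, and let $q$ be equivalent to $p$ on $H+K(Z)$. The set $Z+a$ is a clique of this graph, so we may assume $q=p$ on it. If $xy\in E(F)$ and $q(x)=p(x)$, then Lemma 5.1 with $r=r_x$ gives $q(y)=p(y)$. Moving along $F$ from $a$, we obtain $q=p$ on $Z\cup X$. So $q$ is congruent to $p$, and $H+K(Z)$ is globally rigid.

Its supergraph $H^+=H+K(N_H(a))$ is globally rigid too. The neighbours of $a$ form a clique in $H^+$, so every realization equivalent to $p$ on $H^+-a$ extends to one equivalent to $p$ on $H^+$. Hence $H^+-a$ is globally rigid. Finally, $H-a\supseteq G-a$ is rigid, and $a$ has degree at least $d+1$ in $H$. Tanigawa's lemma completes the proof. ∎

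### 5.2 The algorithm

**Algorithm TreeGlobRigGen**

(i) For each $a\in V$, let $G_a$ consist of a cheapest rigid graph on $V-a$ and the $d$ cheapest edges at $a$. Choose $a$ so that $G=G_a$ is cheapest, and put $Z=N_G(a)$.

(ii) Starting from $X=V-Z$, delete vertices from $X$ as long as $G+K(Z\cup X)$ remains globally rigid.

(iii) Compute a cheapest tree $F$ with vertex set $X$, and output $G+F$.

**Lemma 5.3.** We have $c(G)\le(1+2/n)\,\mathrm{OPT}$. If $G^*$ has a vertex of degree $d+1$, then $c(G)\le\mathrm{OPT}$.

*Proof.* If $a$ has degree $d+1$ in $G^*$, then deleting one edge at $a$ leaves a rigid graph in which $a$ has degree $d$. So $G^*-a$ is rigid, and $c(G_a)\le\mathrm{OPT}$.

In general, let $R$ be an independent rigid spanning subgraph of $G^*$. Choose $a$ so that its edges in $R$ cost at most $2c(R)/n$ in total. Let these edges be $ax_1,\dots,ax_k$, in non-decreasing order of cost. For $d<j\le k$ put

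$$E_j=E(R-a)\cup K(\{x_1,\dots,x_j\}).$$

Since $K_{d+2}$ is a circuit, $E_j\cup\{ax_1,\dots,ax_d\}$ spans $ax_1,\dots,ax_j$. So $E_j$ has rank at least $|E(R-a)|+j-d$.

We can therefore add new edges $e_j\in K(\{x_1,\dots,x_j\})$ to $R-a$, for $j=d+1,\dots,k$, while keeping the graph independent. The result has $|E(R)|-d$ edges, so it is rigid on $V-a$. As $c(e_j)\le2c(ax_j)$,

$$c(G_a)\le c(R)+\sum_{j>d}c(ax_j)\le(1+2/n)\,\mathrm{OPT}.\qquad∎$$

The next bound follows from the results of Goemans and Bertsimas [8]. We include a direct proof.

**Lemma 5.4.** If $G^*$ is $k$-edge-connected, then $c(F)\le2\,\mathrm{OPT}/k$.

*Proof.* For $t\ge0$, let $s(t)$ be the number of components of the graph on $X$ formed by the edges of cost at most $2t$. Kruskal's algorithm shows that $c(F)=2\int_0^\infty(s(t)-1)\,dt$.

The *ball* of such a component is the set of vertices of $V$ within distance $t$ of it. The balls are disjoint. Hence there are at least $k(s(t)-1)$ ordered pairs $(u,v)$ such that $uv\in E(G^*)$ and $u$ lies in a ball that avoids $v$.

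Fix an edge $uv$. Let $\alpha_u,\alpha_v$ be the distances of $u,v$ from $X$, and put $\theta=(\alpha_u+\alpha_v+c(uv))/2$. Then $\theta\ge\max\{\alpha_u,\alpha_v\}$, and the points of $X$ nearest to $u$ and to $v$ are at distance at most $2\theta$. So $u$ and $v$ lie in the same ball for $t\ge\theta$.

Thus $(u,v)$ is counted only when $\alpha_u\le t<\theta$, and $(v,u)$ only when $\alpha_v\le t<\theta$. These two intervals have total length $c(uv)$. Integrating gives $k\,c(F)/2\le c(G^*)$. ∎

**Theorem 5.5.** Let $d\ge2$ and $n\ge d+2$, and let $c$ be metric. Algorithm TreeGlobRigGen runs in randomized polynomial time, even if $d$ is part of the input. With probability at least $1-2^{-n}$ it outputs a globally rigid graph in $\mathbb R^d$ of cost at most

$$\Big(1+\max\Big\{\frac2{d+1},\ \frac2{d+2}+\frac2n\Big\}\Big)\,\mathrm{OPT}.$$

This ratio is at most $1+4/(d+2)$, and it equals $1+2/(d+1)$ if $n\ge(d+1)(d+2)$.

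*Proof.* The algorithm makes polynomially many rank and global rigidity tests. By repetition, we can make all of them correct with the stated probability. The output is then globally rigid by Theorem 5.2.

If $G^*$ has a vertex of degree $d+1$, Lemmas 2.2, 5.3 and 5.4 give $c(G)\le\mathrm{OPT}$ and $c(F)\le2\,\mathrm{OPT}/(d+1)$. Otherwise $G^*$ is $(d+2)$-edge-connected, and the same lemmas give $c(G)\le(1+2/n)\,\mathrm{OPT}$ and $c(F)\le2\,\mathrm{OPT}/(d+2)$. ∎

For fixed $d$, instances with $n<(d+1)(d+2)$ can be solved by enumeration. This gives the ratio $1+2/(d+1)$ for all $n$.

## 6 Concluding remarks

The ratio $1+1/(d+1)$ is now available for $d=1$ by [7] and for $d=2$ by Theorem 4.5. We do not know whether it can be achieved for $d\ge3$, or whether $4/3$ is best possible in the plane. Unlike the algorithms of [12], our algorithm for $d\ge3$ is randomized. Randomness enters only through the rank and global rigidity tests.

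### 6.1 Hardness results

The NP-hardness proof in [12] uses *coning*, which adds a new vertex adjacent to all others. A quantitative version of that construction shows that the excess over 1 in Theorem 5.5 has the right order.

**Theorem 6.1.** There is an $\varepsilon>0$ such that, for every $d\ge2$, it is NP-hard to approximate the metric MCGRSS problem in $\mathbb R^d$ within a factor of $1+\varepsilon/d$.

*Proof.* For some $\gamma>0$, the travelling salesman problem with lengths 1 and 2 is NP-hard to approximate within $1+\gamma$ [15, 1]. Put $\varepsilon=\gamma/8$. Take an instance with vertex set $W$, lengths $\ell$ and optimum $\tau$. We may assume $m=|W|\ge\max\{3,2/\gamma\}$.

Add a set $A$ of $d-1$ new vertices. Put $c=3+\ell$ inside $W$, $c=3$ between $W$ and $A$, and $c=0$ inside $A$. These costs are metric. A cycle is globally rigid in $\mathbb R^1$, and the cone of a globally rigid graph in $\mathbb R^j$ is globally rigid in $\mathbb R^{j+1}$ [5]. So coning an optimal tour $d-1$ times gives a solution of cost $3dm+\tau$.

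Let $H$ be any solution. By Theorem 2.1, $Q=H[W]$ is 2-connected, and $H$ has at least

$$d(m+d-1)-\binom{d+1}2+1=dm+\binom{d-1}2$$

edges. So at least $dm$ edges meet $W$, and $c(H)\ge3dm+\ell(Q)$. If $H$ is within $1+\varepsilon/d$ of the optimum, then $\tau\ge m$ gives $\ell(Q)\le(1+4\varepsilon)\tau$.

Let $Q$ have $m+k$ edges. An ear decomposition of $Q$ consists of a cycle and $k$ ears. It yields $s\le k+1$ disjoint paths covering $W$, which omit $k+s$ edges of $Q$. Joining these paths into a tour costs at most $2s\le k+s+1$. So the tour has length at most $\ell(Q)+1\le(1+\gamma)\tau$. ∎
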